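# Replacing Sensors in Controlled Sensing: Optimal Exchange Rates Under Hard and Soft Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptively chosen observations from one finite set of sensors are needed to replace an observation from another set. The delay is constrained either almost surely or through an exponential moment. For finitely many distinguishable states of nature and bounded likelihood ratios, the replacement is exact. Under a hard deadline, the optimal rate is the largest ratio between the multivariate Rényi divergences of the two sets, each maximized over its sensors. Under an exponential moment constraint, we find the whole region of achievable state-dependent rates. For exponential family sensors and an arbitrary parameter set, and hence for composite hypotheses, we find the rates at which all error exponents of all finite decision problems can be preserved. The optimal policy is a Blackwell approachability rule. It uses no parameter estimate and no forced exploration.

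## I. Introduction

In controlled sensing, a decision maker chooses which sensor to read next in the light of earlier readings. The theory usually fixes one inference task and one measure of delay. Deshmukh, Bhashyam and Veeravalli [1], for example, take composite hypotheses about exponential family sensors. They show that the smallest expected delay at error level $\alpha$ is asymptotic to $|\log\alpha|/D^*(\theta)$, where $D^*$ is a max-min of Kullback–Leibler (KL) divergences.

One motivation in [1] is clinical diagnosis, where measurements are expensive. This raises a question that comes before the choice of a test: can an expensive sensor be dropped, and its work done by the others? The equipment will serve many tasks, some with deadlines, so one value of $D^*$ does not settle the matter. What is needed is an exchange rate between sets of sensors that holds for all tasks at once.

We compute this rate. The real sensors are used adaptively to manufacture the readings of the missing, or *virtual*, sensors. Adaptive control under a deadline is a dynamic game, yet the answer involves only the laws of single observations. The reason is that the likelihood vectors from which a virtual sample can be manufactured form, on the exponential scale, a convex set. Such a set can be approached one supporting half-space at a time, with a different sensor for each half-space.

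### A. Related Work

Chernoff [2] introduced the sequential design of experiments and its max-min KL constant. Garivier and Kaufmann [3] attained the constant for best arm identification, and [1] adapted their policy to composite hypotheses. Degenne and Serré [4] identify the correct constant for general models. These results concern the expected delay of a given test. For a fixed sample size, Nitinawarat, Atia and Veeravalli [5] bounded the optimal error exponent and showed that causal control can beat open-loop control. Hayashi [6] showed that adaptivity does not improve the standard exponents for two simple hypotheses.

The comparison of experiments for all decision problems is due to Blackwell [7]. Mu, Pomatto, Strack and Tamuz [8] showed that Rényi divergences govern this comparison in large samples when there are two states. Farooq, Fritz, Haapasalo and Tomamichel [9] treated finitely many states, and Haapasalo [10] treated continuous observations. These are the closest results to ours. They concern one real experiment and a fixed sample size, and they give the one-control case of our Theorem 1 (see [10, Corollary 15]). The family of divergences that we use is theirs. The proof in [9] uses real algebraic methods, whereas ours constructs a policy.

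Exact simulation from a random number of observations goes back to Bernoulli factories [11], [12]. Li and Liu [13] reproduce one experiment from sequential samples of another, at a cost governed by ratios of KL divergences. Our Theorem 2 determines the trade-off between the Rényi regime and the KL regime. To our knowledge it is new even for one control.

The control law is an instance of Blackwell approachability [14], in the regret-matching form of Hart and Mas-Colell [15]. Game-playing algorithms were used for expected-delay problems by Degenne, Koolen and Ménard [16].

### B. Paper Outline

Section II describes the model and Section III gives the lower bound. Section IV states the main results. Section V presents the policy, and Section VI gives two examples. The proofs are in Appendices A, B and C.

## II. Problem Model

### A. Sensors and their divergences

Let $\mathcal U$ be a finite set of real sensors, or controls, and let $\mathcal V$ be a finite set of virtual sensors. In state $\theta\in\Theta$, sensor $w$ returns an observation with positive density $p_w^\theta$, independently of the past. Write $D_w(\theta\|\theta')=D(p_w^\theta\|p_w^{\theta'})$ for the KL divergence. We consider two models.

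**Model F.** The set $\Theta$ has $M$ elements, $2\le M<\infty$. All log-likelihood ratios of single observations are bounded in absolute value by a constant $B$. For $\theta\ne\theta'$, some $u\in\mathcal U$ has $D_u(\theta\|\theta')>0$.

**Model E.** Each sensor is an exponential family,
$$p_w^\theta(y)=\exp\big(\theta_wT_w(y)-A_w(\theta_w)\big),$$
with the base density absorbed into the dominating measure. The parameter $\theta_w$ lies in an open interval on which $A_w$ is finite. Let $\Omega$ be the product of these intervals over $\mathcal U\cup\mathcal V$. The set $\Theta\subset\Omega$ is arbitrary. In particular, the real coordinates may range over the composite hypotheses of [1].

For a finitely supported vector $a=(a_\theta)$, put $s(a)=\sum_\theta a_\theta$ and $|a|=\sum_\theta|a_\theta|$. Let $\mathcal A_+$ be the set of nonnegative vectors. In Model F, let $\mathcal A_-$ be the set of vectors with exactly one negative coordinate and $s(a)<0$. On these sets define $\Psi_w(0)=0$ and
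$$
\Psi_w(a)=-s(a)\log\int\prod_\theta (p_w^\theta)^{a_\theta/s(a)},\qquad H(a)=\max_{u\in\mathcal U}\Psi_u(a). \tag{1}
$$
Up to a factor that depends only on $a$, this is the multivariate Rényi divergence of order $a/s(a)$ [9]. It is positively homogeneous in $a$ and additive over independent observations.

Let $p_w^{[a]}$ be the probability density proportional to the integrand in (1). Then
$$
\sum_\theta a_\theta\log\frac{p_w^{[a]}(y)}{p_w^\theta(y)}=\Psi_w(a)\qquad\text{for every }y. \tag{2}
$$
Hence, for any density $\nu$ with finite divergences,
$$
\sum_\theta a_\theta D(\nu\|p_w^\theta)=\Psi_w(a)+s(a)\,D(\nu\|p_w^{[a]}). \tag{3}
$$
So $\Psi_w(a)$ is the minimum of the left side when $a\in\mathcal A_+$, and its maximum when $a\in\mathcal A_-$.

### B. Problem setup

A *policy* consists of a control law, a stopping time $\tau$ and an output. All three may be randomized. Fix a softness parameter $\sigma\ge0$ and measure delay by
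$$
d_\theta(\tau)=\sigma\log\mathbb E_\theta\, e^{\tau/\sigma}\quad(\sigma>0),\qquad d_\theta(\tau)=\operatorname{ess\,sup}\tau\quad(\sigma=0).
$$
The case $\sigma=0$ is a hard deadline. For bounded $\tau$, the delay tends to $\mathbb E_\theta\tau$ as $\sigma\to\infty$.

An *emulator* receives requests $v_1,v_2,\dots\in\mathcal V$ from a user. It answers each request after taking some real observations, possibly none. The user chooses requests from the earlier answers and its own randomness. Let $\tau_k$ be the number of real observations taken up to the $k$th answer.

The emulator is *exact* if, for every state and every user, the requests and answers have the joint law that they would have if the virtual sensors were present.

**Definition 1.** In Model F, a vector $R\in[0,\infty)^\Theta$ is *$\sigma$-achievable* if for each $\delta>0$ there are an exact emulator and a constant $C$ such that
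$$d_\theta(\tau_k)\le(R_\theta+\delta)k+C$$
for all $k$, all $\theta$ and all users.

## III. Lower Bound

Call $(a,b)$ *admissible* if $b\in\mathcal A_+$ and one of the following holds:

- $a\in\mathcal A_+$;
- in Model F only, both $a$ and $a+\sigma b$ lie in $\mathcal A_-$.

For a policy, let $\Psi_{\rm out}$ be the quantity (1) computed from the laws of its output.

**Lemma 1.** In either model, let $(a,b)$ be admissible with $H(a+\sigma b)\le|b|$. Consider a policy on the real sensors whose delays are finite on the supports of $a$ and $b$. Then
$$\Psi_{\rm out}(a)\le\sum_\theta b_\theta\,d_\theta(\tau).$$

The bound is non-asymptotic. If the output is $n$ independent readings of $v$, its left side is $n\Psi_v(a)$. This leads to the following condition on $R$:
$$
H(a+\sigma b)\le|b|\ \Longrightarrow\ \Psi_v(a)\le\langle b,R\rangle,\qquad\text{for all }v\in\mathcal V\text{ and all admissible }(a,b). \tag{4}
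$$

We record some properties of $\Psi$. Put
$$r(a)=|a|-\max_\theta|a_\theta|,\qquad D_w(\theta;a)=\sum_{\theta'\neq\theta}a_{\theta'}D_w(\theta\|\theta').$$

**Proposition 1.** In Model F, the following hold for $a\in\mathcal A_+\cup\mathcal A_-$.

1. We have $0\le\Psi_w(a)\le B\,r(a)$.
2. If $w$ distinguishes every pair of states, then $\Psi_w(a)\ge c_w\,r(a)$ for a constant $c_w>0$. Also $H(a)\ge c_0\,r(a)$ for a constant $c_0>0$.
3. Suppose $a\neq0$ and $a_{\theta'}\ge0$ for all $\theta'\ne\theta$. Then
$$0\le s(a)\big(D_w(\theta;a)-\Psi_w(a)\big)\le\tfrac12B^2\Big(\sum_{\theta'\ne\theta}a_{\theta'}\Big)^2 .$$

Both results are proved in Appendix A.

## IV. Overview of Results

The lower bound is the only obstruction.

**Theorem 1 (Hard deadline).** In Model F, let
$$
R^*=\sup_{a\in\mathcal A_+\cup\mathcal A_-}\ \frac{\max_{v\in\mathcal V}\Psi_v(a)}{\max_{u\in\mathcal U}\Psi_u(a)},
$$
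with $0/0=0$. Then $R^*<\infty$. For every $\delta>0$ there are an exact emulator and a constant $C$ such that
$$\tau_k\le(R^*+\delta)k+C\quad\text{almost surely},$$
for all $k$, all states and all users. No number smaller than $R^*$ has this property.

**Theorem 2 (Soft deadlines).** In Model F, for every $\sigma\ge0$, a vector $R$ is $\sigma$-achievable if and only if it satisfies (4).

With a continuum of states, exact emulation under a hard deadline can be impossible. Boundedly many Bernoulli$(p)$ observations give output probabilities that are polynomial in $p$, so they cannot produce one Bernoulli$(\sqrt p)$ reading. In Model E we therefore ask that error exponents be preserved. For a sequence of policies with decisions $\hat m_n$ in a fixed finite set, put
$$\mathcal E(\theta,i)=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P_\theta[\hat m_n=i].$$

**Theorem 3 (Composite hypotheses).** In Model E, let $\sigma\ge0$ and let $R:\Omega\to[0,\infty)$ be continuous. The following are equivalent.

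1. Condition (4) holds, with $a,b$ nonnegative and finitely supported on $\Theta$.
2. Take any finite decision set and any sequence of policies on the virtual sensors, the $n$th using at most $n$ observations. Then some sequence of policies on the real sensors has every exponent $\mathcal E(\theta,i)$ at least as large, and satisfies $\limsup_n d_\theta(\tau)/n\le R_\theta$ for every $\theta\in\Theta$.

For a hard deadline, the smallest constant rate in Theorem 3 is a ratio of Jensen gaps of the log-partition functions:
$$
\sup_\pi\ \frac{\max_{v\in\mathcal V}\big[\mathbb E_\pi A_v(\theta_v)-A_v(\mathbb E_\pi\theta_v)\big]}{\max_{u\in\mathcal U}\big[\mathbb E_\pi A_u(\theta_u)-A_u(\mathbb E_\pi\theta_u)\big]}. \tag{5}
$$
Here $\pi$ ranges over finitely supported priors on $\Theta$, and an infinite value means that no rate suffices. The theorems are proved in Appendix B. We note three consequences.

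1) *Transfer of sequential tests.* In Model F, take any test on the virtual sensors with stopping time $\tau$. It can be run on the real sensors with identical error probabilities and at most $(R^*+\delta)\tau+C$ observations. The bound holds path by path, so it transfers means, quantiles and deadlines together.

2) *Redundant sensors.* In Model F, a sensor can be replaced at rate one under a hard deadline exactly when its function $\Psi$ lies below the pointwise maximum of those of the other sensors. The sensor that dominates it may change with $a$. No fixed mixture of the others needs to dominate it.

3) *The link with expected delay.* In Model F, define
$$T_\theta=\max_{v\in\mathcal V}\ \min\Big\{|t|:\ t\in[0,\infty)^{\mathcal U},\ \sum_ut_uD_u(\theta\|\theta')\ge D_v(\theta\|\theta')\ \text{ for all }\theta'\Big\}.$$
If $D_v$ equals one between hypotheses and zero within them, then $T_\theta=1/D^*(\theta)$ in the notation of [1]. This constant is the soft end of Theorem 2.

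**Proposition 2.** In Model F, every $\sigma$-achievable $R$ satisfies $R\ge T$. There is a constant $C$ such that $(T_\theta+C/\sigma)_\theta$ is $\sigma$-achievable for all large $\sigma$.

Our results concern first-order rates. We do not estimate the additive constants or the computational cost of the emulator. The rates are optimal for all tasks together, and a single task may need fewer observations.

## V. Proposed Policy

We describe the construction in Model F. Fix a target sensor with densities $q^\theta$, and write $\Psi_q$ and $q^{[a]}$ for its divergence and tilted density. Suppose that $R$ satisfies (4) for this target. For a density $\nu$, put $e_\theta(\nu)=D(\nu\|q^\theta)$.

The basic procedure is a *run*. It collects evidence from real observations and spends it on *credits*. Each credit is a density $\nu$ for one virtual reading, and its price is the vector $e(\nu)$.

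A run is either *plain* or *aimed* at a pair $(\theta_0,\nu_0)$, where $\log(\nu_0/q^{\theta_0})$ is bounded. Aimed runs supply the rare outputs that exactness requires. They may toss coins, and they may switch permanently to plain mode.

A run keeps the following quantities, all initially zero:

- the numbers $t$ of observations, $k$ of credits and $c$ of heads;
- a log-likelihood vector $L\in\mathbb R^\Theta$;
- the total price $V\in\mathbb R^\Theta$ of its credits.

Put $I_\theta=L_\theta+c$. For a small $\eta\in(0,1/2)$, define the slacks
$$
f_\theta=I_\theta-V_\theta+\eta c,\qquad g_\theta=kR_\theta+\sigma I_\theta-t+\eta c,\qquad h=V_{\theta_0}-I_{\theta_0}+\eta c .
$$
The slack $h$ is used only in aimed mode. Write $x^-=\max(-x,0)$ coordinatewise, and let $1_\theta$ be the unit vector at $\theta$. The current weights are
$$b=g^-,\qquad a=f^-\ \text{ in plain mode},\qquad a=f^--h^-1_{\theta_0}\ \text{ in aimed mode}.$$

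### A. Stopping time

A run of size $m$ stops when $k=m$. Its delay $\tau$ is the final value of $t$.

### B. Decision

The output is drawn by a Markov kernel from the transcript of the run. Transcripts that clearly favor one state are mostly mapped to outputs typical of that state. Successful aimed runs supply the atypical outputs. The other transcripts are mapped using the credited densities. Appendices B and C construct the kernel so that the output law is exact.

### C. Control Law

There are three moves.

- **Credit $\nu$.** Record $\nu$, add $e(\nu)$ to $V$, and add one to $k$.
- **Observe.** Choose $u$ maximizing $\Psi_u(a+\sigma b)$ and read $Y$. Add $\log\big(p_u^{[a+\sigma b]}(Y)/p_u^\theta(Y)\big)$ to each $L_\theta$, and add one to $t$.
- **Toss.** Toss a coin with heads probability $e^{-1}$. On heads, add one to $c$. On tails, switch to plain mode.

*Plain mode.* If $\Psi_q(a)\le\langle b,R\rangle$, credit $q^{[a]}$, or any $q^\theta$ when $a=0$. Otherwise observe.

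*Aimed mode.* Toss if
$$s(a+\sigma b)+\eta\big(|f^-|+|b|+h^-\big)\ge0. \tag{6}$$
If (6) fails, credit $\nu_0$ when $\langle a,e(\nu_0)\rangle\le\langle b,R\rangle$, and observe otherwise. Switch to plain mode as soon as $L_{\theta_0}<-1$.

**Lemma 2.** Let $\delta>0$, and for an aimed run let $\eta$ be small enough. There is a constant $C$ such that the following hold for all large $m$.

1. The run ends within $Cm$ moves. Its transcript has law $\mathbb P_\theta=e^{-I_\theta}\Lambda$, where the measure $\Lambda$ does not depend on $\theta$ and has mass at most $Cm$.
2. On every transcript and for every $\theta$,
$$I_\theta\ge V_\theta-\delta m,\qquad \tau\le mR_\theta+\sigma I_\theta+\delta m. \tag{7}$$
3. For an aimed run, there is an event $F$ with $\Lambda(F)\ge1/2$ on which $V=m\,e(\nu_0)$ and $I_{\theta_0}\le V_{\theta_0}+\delta m$.

The inequalities (7) hold however atypical the observations are. This is a consequence of (2), and it is what allows a hard deadline.

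## VI. Examples

Reading all real sensors in turn gives a single experiment with divergence $\sum_u\Psi_u\ge H$. Under a hard deadline, a fixed allocation therefore loses at most a factor $K=|\mathcal U|$. Both examples show that this factor is sharp.

**An oracle sensor for an anomaly.** Let all sensors be Gaussian with unit variance. Under hypothesis $m\in\{1,\dots,K\}$, stream $u$ has mean $4m+x\mathbf 1\{u=m\}$, where $x\in(-1,1)$ is unknown. The virtual sensor has mean $x$, so it always measures the anomaly.

Each Jensen gap in (5) is one quarter of the mean squared difference of the sensor's mean under two independent draws from $\pi$. Let $\pi_m$ be the mass of hypothesis $m$, and let $u$ maximize it. Let $\rho$ be the probability that the two draws belong to different hypotheses.

- Pairs within hypothesis $u$ contribute equally to the virtual sensor and to stream $u$.
- Pairs from different hypotheses contribute at most $4\rho$ to the virtual sensor and at least $9\rho$ to stream $u$.
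- The remaining pairs have probability $\sum_{m\ne u}\pi_m^2\le\pi_u(1-\pi_u)\le\rho/2$. They contribute at most $2\rho$ to the virtual sensor.

So (5) is at most one. A prior within one hypothesis shows that it equals one. The oracle can thus be replaced at rate one with no loss in any error exponent.

A fixed allocation needs rate $K$. Indeed, only stream $m$ distinguishes two states within hypothesis $m$. The necessity argument for Theorem 3, applied to the $K$ corresponding decisions jointly, requires $n-o(n)$ observations from every stream.

**An exact version.** Let the state be $(m,x)$ with $m\le K$ and $x\in\{0,1\}$. Let $W$ be a positive finite experiment that depends only on $m$ and distinguishes its values. Let $S$ be a bit that equals $x$ with probability $3/4$. The virtual sensor returns $N$ copies of $W$ together with $S$. Control $u$ does the same, except that its bit is a fair coin when $m\ne u$.

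Given $a$, sum its coordinates over $x$. Let $u$ index the sum with largest absolute value, and let $r$ be the total of the other sums. Proposition 1 gives $\Psi_u(a)\ge Nc_Wr$. Formula (1) gives $|\Psi_v(a)-\Psi_u(a)|\le r\log2$. Hence
$$R^*\le1+\frac{\log2}{Nc_W}.$$
A fixed allocation $(n_u)$ that produces $n$ readings must satisfy $\sum_un_u\Psi_u\ge n\Psi_v$, by data processing. Taking $a$ uniform on $(m,0)$ and $(m,1)$ gives $n_m\ge n$. The gain from control therefore tends to $K$ as $N\to\infty$.

## Appendix A

*Proof of Lemma 1.* The case $a=0$ is trivial. Put $a'=a+\sigma b$, $s=s(a)$ and $s'=s+\sigma|b|$, and let $d$ be the vector of delays.

A finished transcript, including its random seed, has density $P_\theta=\prod_{i\le\tau}p_{U_i}^\theta(Y_i)$ with respect to a measure that does not depend on $\theta$. Write $P^\lambda=\prod_\theta P_\theta^{\lambda_\theta}$. If the observations are instead drawn from the densities $p_u^{[a']}$, the policy stops with probability
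$$
\int P^{a'/s'}\exp\Big(\frac1{s'}\sum_{i\le\tau}\Psi_{U_i}(a')\Big). \tag{8}
$$

Suppose first that $a\in\mathcal A_+$. We claim that (8) equals one. For $\sigma=0$ this holds because $\tau$ is bounded. For $\sigma>0$, Hölder's and Markov's inequalities bound the tilted probability of $\{\tau>t\}$ by
$$e^{t|b|/s'}\prod_\theta\mathbb P_\theta[\tau>t]^{a'_\theta/s'}\le Ce^{t(|b|/s'-1/\sigma)}.$$
This tends to zero because $s'>\sigma|b|$.

Since $H(a')\le|b|$, Hölder's inequality with weights $s/s'$ and $\sigma b_\theta/s'$ now gives
$$
1\le\int P^{a'/s'}e^{\tau|b|/s'}\le\Big(\int P^{a/s}\Big)^{s/s'}e^{\langle b,d\rangle/s'}.
$$
For $\sigma=0$, the second inequality follows directly from $\tau|b|\le\langle b,d\rangle$. The function $x\mapsto\prod_\theta x_\theta^{a_\theta/s}$ is concave and homogeneous of degree one. Passing from the transcript to the output can therefore only increase its integral. This proves the first case.

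Now let $a,a'\in\mathcal A_-$, so that $s\le s'<0$. Since (8) is at most one, $\int P^{a'/s'}e^{\tau|b|/s'}\le1$. For $\sigma>0$,
$$
P^{a/s}=\big(P^{a'/s'}e^{\tau|b|/s'}\big)^{s'/s}\prod_\theta\big(P_\theta e^{\tau/\sigma}\big)^{\sigma b_\theta/|s|}.
$$
The outer exponents are nonnegative and sum to one. Hölder's inequality gives $\int P^{a/s}\le e^{\langle b,d\rangle/|s|}$. For $\sigma=0$, the same bound follows from $\tau|b|\le\langle b,d\rangle$. The function $\prod_\theta x_\theta^{a_\theta/s}$ is now convex, so passing to the output can only decrease its integral. ∎

*Proof of Proposition 1.* Let $a\ne0$ and let $\theta$ be as in part 3. Put $X=\sum_{\theta'\ne\theta}a_{\theta'}\log(p_w^\theta/p_w^{\theta'})$ and $s=s(a)$. Then
$$\Psi_w(a)=-s\log\mathbb E_\theta e^{-X/s},\qquad \mathbb E_\theta X=D_w(\theta;a),\qquad |X|\le B\sum_{\theta'\ne\theta}a_{\theta'}.$$
Jensen's inequality and Hoeffding's lemma give part 3. Taking $\theta$ to maximize $|a_\theta|$ gives the upper bound in part 1.

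For $a\in\mathcal A_-$, this $\theta$ is the negative coordinate, and $\Psi_w(a)\ge D_w(\theta;a)$. This gives both lower bounds on $\Psi_w$.

For $a\in\mathcal A_+$, nonnegativity follows from (3). If $w$ distinguishes all pairs, Pinsker's inequality gives $c_w>0$ such that every $\nu$ has $D(\nu\|p_w^\theta)\ge c_w$ for all but at most one $\theta$. Then (3) gives $\Psi_w(a)\ge c_wr(a)$.

Finally, apply this lower bound to the product of all real sensors, whose divergence is at most $|\mathcal U|H(a)$. ∎

*Proof of Proposition 2.* We use Theorem 2. By linear programming duality, $T_\theta$ is the maximum of $D_v(\theta;\lambda)$ over $v$ and over $\lambda\ge0$ with $\max_uD_u(\theta;\lambda)\le1$.

For such a $\lambda$, take $a=\lambda+N1_\theta$ and $b=1_\theta$. Proposition 1 gives $H(a+\sigma b)\le1$, so (4) gives $\Psi_v(a)\le R_\theta$. Letting $N\to\infty$ yields $D_v(\theta;\lambda)\le R_\theta$. Thus $R\ge T$.

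Conversely, let $(a,b)$ be admissible with $H(a')\le|b|$, where $a'=a+\sigma b$. If $b=0$, then $r(a)=0$ and $\Psi_v(a)=0$. Otherwise scale so that $|b|=1$, and let $\theta$ maximize $|a'_\theta|$. Then $r(a')\le1/c_0$. For $\theta'\neq\theta$, both $a_{\theta'}$ and $\sigma b_{\theta'}$ lie in $[0,a'_{\theta'}]$. In particular $b_\theta\ge1-1/(c_0\sigma)$. Part 3 of Proposition 1 gives the following.

- If $a\in\mathcal A_+$, then $s(a')\ge\sigma$. So $\max_uD_u(\theta;a')\le1+O(1/\sigma)$ and $\Psi_v(a)\le D_v(\theta;a')$.
- If $a\in\mathcal A_-$, then $|s(a)|\ge\sigma$. So $\max_uD_u(\theta;a')\le1$ and $\Psi_v(a)\le D_v(\theta;a')+O(1/\sigma)$.

In both cases $\Psi_v(a)\le T_\theta+O(1/\sigma)$, uniformly in $(a,b)$. This is at most $b_\theta(T_\theta+C/\sigma)$ for a suitable $C$ and all large $\sigma$. ∎

## Appendix B

*Proof of Lemma 2.* Constants $C$ may depend on $\eta$ and $\nu_0$, but not on $m$. Let $x$ be the vector of slacks in use, namely $(f,g)$ or $(f,g,h)$. We first check that the increment $\Delta$ of every move satisfies $\langle x^-,\Delta\rangle\ge0$.

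*Credit.* The inner product is $\langle b,R\rangle-\langle a,e(\nu)\rangle$. It is nonnegative by the control law, because $\langle a,e(q^{[a]})\rangle=\Psi_q(a)$.

*Toss.* On heads the inner product is the left side of (6). On tails the increment is zero.

*Observe.* In plain mode, $(a,b)$ is admissible and $\Psi_q(a)>\langle b,R\rangle$. In aimed mode (6) fails, so $s(a)\le s(a+\sigma b)<0$. Only coordinate $\theta_0$ can be negative, so $(a,b)$ is again admissible. By (3), $\Psi_q(a)\ge\langle a,e(\nu_0)\rangle>\langle b,R\rangle$. In both modes, (4) therefore gives $H(a+\sigma b)>|b|$. By (2), the inner product equals $H(a+\sigma b)-|b|$ whatever is observed.

The increments are bounded. The only point to check is an observation in aimed mode. There the failure of (6) gives
$$\frac{|a+\sigma b|}{|s(a+\sigma b)|}\le\frac{1+\sigma}{\eta},$$
which bounds the increments of $L$.

In Euclidean norm,
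$$\|(x+\Delta)^-\|^2\le\|x^--\Delta\|^2\le\|x^-\|^2+\|\Delta\|^2.$$
Dropping $h$ at a change of mode does not increase $\|x^-\|$. Hence after $j$ moves,
$$\text{every slack in use is at least }-C\sqrt j. \tag{9}$$

We next bound $j\le k+t+c+1$. In aimed mode, including at its last move, $L_{\theta_0}\ge-C$. Applying (9) to $h$ gives
$$c\le2m\,e_{\theta_0}(\nu_0)+C\sqrt j,\qquad I_{\theta_0}\le C(m+\sqrt j). \tag{10}$$
Applying (9) to $g_{\theta_0}$ then gives $t\le C(m+\sqrt j)$.

In plain mode $c$ is constant, and an observation is taken only if $a\ne0$. In that case $I_\theta<V_\theta\le me_{\max}$ for some $\theta$, where $e_{\max}$ bounds the coordinates of all prices. Applying (9) to $g_\theta$ shows that, after this observation,
$$t\le\big(\max_\theta R_\theta+\sigma e_{\max}\big)m+\eta c+C\sqrt j. \tag{11}$$
So $j\le C(m+\sqrt j)$ at all times, and the run ends within $Cm$ moves. By (10), $\eta c+C\sqrt j\le\delta m$ for small $\eta$ and large $m$. Now (7) follows from (9).

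Define $\Lambda$ by giving each observation its tilted density $p_u^{[a+\sigma b]}$, each head weight $1$, and a tail weight $1-e^{-1}$. Then $\mathbb P_\theta=e^{-I_\theta}\Lambda$. A transcript contains at most one tail. The restriction of $\Lambda$ to transcripts with no tail is a probability measure $\Lambda_0$. Its restriction to transcripts whose $i$th toss is a tail has mass at most one. So $\Lambda$ has mass at most $Cm$.

Let $F$ be the event that the run finishes in aimed mode. Under $\Lambda_0$, the process $e^{-L_{\theta_0}}$ is a nonnegative martingale with mean one. By the maximal inequality, $L_{\theta_0}$ falls below $-1$ with probability at most $1/e$. So $\Lambda(F)\ge1/2$. On $F$ every credit is $\nu_0$, and (9) for $h$ gives the last claim. ∎

We now construct one exact block of virtual readings.

**Proposition 3.** In Model F, suppose that the target $q$ distinguishes every pair of states and that $R$ satisfies (4) for it. Let $\gamma\in(0,1)$. For all large $n$ there is a policy whose output has law $Q_\theta=(q^\theta)^{\otimes n}$ and whose delay satisfies
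$$d_\theta(\tau)\le\big((1+\gamma)R_\theta+\gamma\big)n,$$
for every $\theta$.

*Proof.* Put $D_{\theta\theta'}=D(q^\theta\|q^{\theta'})$, $\kappa=\min_{\theta\ne\theta'}D_{\theta\theta'}$ and $\beta=\gamma\kappa/(4B)\le\gamma/4$. Choose $\delta>0$ with
$$\delta<\beta^3/8,\qquad 4B\sqrt{\delta/\gamma}+4\delta/\gamma\le\gamma\kappa/2. \tag{12}$$
For a density $\nu$ and an output $z=(z_1,\dots,z_n)$, write
$$\ell_{\theta\theta'}(\nu)=\int\nu\log\frac{q^\theta}{q^{\theta'}},\qquad \ell_{\theta\theta'}(z)=\frac1n\sum_{j=1}^n\log\frac{q^\theta(z_j)}{q^{\theta'}(z_j)}.$$
Let $\ell_\theta$ be the vector of these quantities over $\theta'\ne\theta$. We have $e_{\theta'}(\nu)=e_\theta(\nu)+\ell_{\theta\theta'}(\nu)$. Pinsker's inequality gives
$$|\ell_{\theta\theta'}(\nu)-D_{\theta\theta'}|\le B\sqrt{2e_\theta(\nu)}. \tag{13}$$

*Step 1: Output cells.* Let
$$G_\theta=\{z:\ \ell_{\theta\theta'}(z)\le D_{\theta\theta'}+\gamma\kappa/4\ \text{ for all }\theta'\ne\theta\}.$$
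Divide the other values of $\ell_\theta(z)$ in $[-B,B]^{M-1}$ into finitely many boxes with sides at most $\delta$. Do this so that, on each box, one of the inequalities defining $G_\theta$ fails throughout.

Index the boxes for all states by $i$. Let $\theta(i)$ be the state of box $i$, and let $S_i$ be the corresponding set of outputs. Fix $i$ and write $\theta=\theta(i)$. Let $\rho_i$ be the infimum of $e_\theta(\nu)$ over densities with $\ell_\theta(\nu)$ in the closed box. By (13), $\rho_i\ge\beta^2/2$.

Moreover,
$$Q_\theta(S_i)\le e^{-n\rho_i}. \tag{14}$$
This follows from an argument of Csiszár [17]. If $S_i$ is not null, the law $Q_\theta(\cdot\mid S_i)$ has identical marginals $\nu$, and $\ell_\theta(\nu)$ lies in the closed box. Superadditivity of relative entropy gives $-\log Q_\theta(S_i)\ge ne_\theta(\nu)$. Discard the cells with $\rho_i=\infty$, which are null.

By truncating a near minimizer, choose $\nu_i$ such that $\nu_i/q^\theta$ is bounded, $e_\theta(\nu_i)\le\rho_i+\delta$, and $\ell_\theta(\nu_i)$ is within $\delta$ of the box in each coordinate. Set
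$$\tilde\nu_i=\frac{(1-\beta)\nu_i+(\gamma+\beta)q^\theta}{1+\gamma}.$$
Then $\log(\tilde\nu_i/q^\theta)$ is bounded. Convexity of $e_\theta$ and linearity of $\ell_\theta$ give
$$
(1+\gamma)e_\theta(\tilde\nu_i)\le\rho_i-\tfrac12\beta^3+\delta,\qquad (1+\gamma)\ell_{\theta\theta'}(\tilde\nu_i)\ge\ell_{\theta\theta'}(\nu_i)+\tfrac34\gamma\kappa. \tag{15}
$$

*Step 2: The policy.* Let $m=\lceil(1+\gamma)n\rceil$. Choose uniformly at random among the plain run and the runs aimed at the pairs $(\theta(i),\tilde\nu_i)$, and record the choice in the transcript. The number of runs does not depend on $n$.

Apply Lemma 2 with $\delta/3$, so that its error terms are at most $\delta n$. Let $\Lambda$ now be the average of the measures of the runs. We still have $\mathbb P_\theta=e^{-I_\theta}\Lambda$, and $\Lambda$ has mass $O(n)$. By (7),
$$d_\theta(\tau)\le mR_\theta+\delta n+O(\log n).$$
This is the required delay bound. It remains to check the hypotheses of Lemma 3 in Appendix C.

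*Step 3: Decisive transcripts.* Define the disjoint events
$$E_\theta=\{I_{\theta'}-I_\theta\ge n(D_{\theta\theta'}+\gamma\kappa/2)\ \text{ for all }\theta'\ne\theta\},$$
and let $E_0$ be the complement of their union. Let $\bar\nu$ be the average of the $m$ credited densities. By convexity and (7),
$$I_\theta\ge(1+\gamma)n\,e_\theta(\bar\nu)-\delta n\qquad\text{for all }\theta. \tag{16}$$
We claim that
$$I_\theta\le n\,e_\theta(\bar\nu)+\delta n\quad\text{implies}\quad E_\theta. \tag{17}$$
Indeed, the premise and (16) give $e_\theta(\bar\nu)\le2\delta/\gamma$ and $I_\theta\le3\delta n/\gamma$. By (13), $e_{\theta'}(\bar\nu)\ge D_{\theta\theta'}-2B\sqrt{\delta/\gamma}$. Now (16) for $\theta'$ and (12) prove the claim.

For the plain run, $\mathbb P_\theta[I_\theta>\delta n]\le e^{-\delta n}$. By (17), $E_\theta$ therefore has positive $\mathbb P_\theta$-probability within the plain run. The likelihood ratio of $\theta$ to $\theta'$ is $e^{I_{\theta'}-I_\theta}$. The definitions of $E_\theta$ and $G_\theta$ now give hypothesis 2 of Lemma 3 for large $n$, since the sets $F_i$ below lie in aimed runs.

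*Step 4: The remaining transcripts.* For a transcript $x\in E_0$, let $K_0(x,\cdot)$ be $\bar\nu^{\otimes n}$ conditioned on
$$\sum_{j=1}^n\log\frac{\bar\nu(z_j)}{q^\theta(z_j)}\le n\,e_\theta(\bar\nu)+\frac{\delta n}2\qquad\text{for all }\theta.$$
The summands are bounded uniformly in $x$ and $n$. So this event has probability at least $1/2$ for large $n$. By (17), $K_0(x,\cdot)\le2e^{I_\theta(x)-\delta n/2}Q_\theta$ for every $\theta$. Integrating gives
$$\int_{E_0}K_0(x,\cdot)\,\mathbb P_\theta(dx)\le O(n)e^{-\delta n/2}Q_\theta\le\tfrac12Q_\theta .$$
This is hypothesis 1.

*Step 5: Rare outputs.* Let $F_i$ be the event that aimed run $i$ is chosen and its event $F$ occurs. Write $\theta=\theta(i)$. By Lemma 2 and (15), on $F_i$ we have
$$I_\theta\le n(\rho_i-\beta^3/2+2\delta)+O(1).$$
Also $\Lambda(F_i)$ is bounded below. With (12) and (14), this gives $\mathbb P_\theta(F_i)>Q_\theta(S_i)$ for large $n$.

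On $F_i$, for every $z\in S_i$ and $\theta'\neq\theta$,
$$I_{\theta'}-I_\theta\ge m\,\ell_{\theta\theta'}(\tilde\nu_i)-2\delta n\ge n\big(\ell_{\theta\theta'}(z)+\tfrac34\gamma\kappa-4\delta\big)-O(1).$$
By (12), this exceeds $n\ell_{\theta\theta'}(z)+\log(4M)$ for large $n$. So hypothesis 3 holds, and Lemma 3 supplies the output kernel. ∎

*Proof of Theorem 2.* For necessity, apply Lemma 1 to the first $k$ answers given to a user who always requests $v$. Divide by $k$, let $k\to\infty$, and then let $\delta\to0$.

For sufficiency, fix $v$. Let $W$ consist of one reading from each real sensor. It is produced with delay $|\mathcal U|$, so by Lemma 1 it satisfies (4) with the constant vector $|\mathcal U|$. The target made of $N$ readings of $v$ and one of $W$ distinguishes all pairs of states. By additivity, it satisfies (4) with the vector $(NR_\theta+|\mathcal U|)_\theta$.

Apply Proposition 3 to this target, with $B$ enlarged, $N$ large and $\gamma$ small. Discard the readings of $W$. We obtain a policy that produces a block of $n_v$ independent readings of $v$ with delay at most $n_v(R_\theta+\delta)$.

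The emulator keeps one buffer for each $v$. When a request finds its buffer empty, the emulator refills it by a fresh execution of this policy. The emulator is exact, since each buffer delivers an i.i.d. sequence independent of the others.

The blocks started by the $k$th answer have total size at most $k+\sum_vn_v$. This proves the delay bound for $\sigma=0$. For $\sigma>0$, list the refills in order, with delays $\tau^{(j)}$ and sizes $n^{(j)}$. The successive products of
$$\exp\big([\tau^{(j)}-n^{(j)}(R_\theta+\delta)]/\sigma\big)$$
form a $\mathbb P_\theta$-supermartingale. Include the user's random seed in the initial $\sigma$-field. The number of refills up to the $k$th answer is then a bounded stopping time. Hence $d_\theta(\tau_k)\le(R_\theta+\delta)(k+\sum_vn_v)$. ∎

*Proof of Theorem 1.* For $\sigma=0$ and constant $R$, condition (4) says that $\Psi_v(a)\le RH(a)$ for all $v$ and $a$. Apply Theorem 2. Proposition 1 gives $R^*\le B/c_0$. ∎

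*Proof of Theorem 3.*

*Necessity.* Let $H(a+\sigma b)\le|b|$ with $a\ne0$, and scale so that $|a|=1$. Put $J=\Psi_v(a)$ and fix $\delta>0$. The virtual policy reads $v$ exactly $n$ times. For $\theta$ in the support of $a$, it computes
$$\lambda_\theta=\frac1n\sum_{j=1}^n\log\frac{p_v^{[a]}(Z_j)}{p_v^\theta(Z_j)},\qquad i_\theta=\delta\Big\lfloor\frac{\min(\lambda_\theta^+,\,J/a_\theta)}{\delta}\Big\rfloor .$$
Its decision is the vector $i$. By (2), $\langle a,\lambda\rangle=J$. So $i$ lies in a fixed finite set of vectors with $\langle a,i\rangle\ge J-\delta$. Since $\mathbb E_\theta e^{n\lambda_\theta}=1$, decision $i$ has $\mathbb P_\theta$-probability at most $e^{-ni_\theta}$.

Real policies with these exponents satisfy $\Psi_{\rm out}(a)\ge n(J-\delta)-o(n)$. Lemma 1 gives $J-\delta\le\langle b,R\rangle$. Let $\delta\to0$.

*Sufficiency.* Fix a compact convex set $\mathcal K\subset\Omega$ that meets $\Theta$, and fix $\varepsilon\in(0,1/2)$. Let $e_{\max}$ bound $D_v(\theta\|\theta')$ for all $v$ and all $\theta,\theta'\in\mathcal K$. Put
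$$\Gamma=1+\max_{\mathcal K}R+\sigma e_{\max}.$$

By continuity of $R$ and the $A_w$, there is a finite set $\Theta_0\subset\Theta\cap\mathcal K$ with the following property. Each $\theta\in\Theta\cap\mathcal K$ has a neighbor $\theta'\in\Theta_0$ such that $R_{\theta'}\le R_\theta+\varepsilon$ and
$$\int(p_w^\theta)^{1/\varepsilon}(p_w^{\theta'})^{1-1/\varepsilon}\le e$$
for every sensor, also with $\theta$ and $\theta'$ exchanged. Let $X\ge0$ be a function of the transcript of a policy with at most $N$ observations. Hölder's inequality gives, for neighbors in either order,
$$\mathbb E_\theta X\le e^{\varepsilon N}\big(\mathbb E_{\theta'}X^{1/(1-\varepsilon)}\big)^{1-\varepsilon}. \tag{18}$$

On $\Theta_0$, define the unnormalized densities
$$\tilde p_u^\theta=e^{-\varepsilon}\Big(p_u^\theta+\zeta\sum_{\theta'\in\Theta_0}p_u^{\theta'}\Big),\qquad\zeta>0.$$
Their ratios are bounded. Define $\tilde\Psi_u$ from them by (1). As $\zeta\downarrow0$, it increases to $\Psi_u+\varepsilon$ on the simplex, uniformly by Dini's theorem. Choose $\zeta$ so that $\tilde\Psi_u\ge\Psi_u$ on $\mathcal A_+$. Then (4) still holds with $\tilde\Psi_u$ in place of $\Psi_u$.

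For each $v$, perform a plain run on $\Theta_0$ with target $q^\theta=p_v^\theta$, using $\tilde p$ in the control law and in the updates. Every credited density belongs to the family of $v$, with parameter in the projection of $\mathcal K$. So all increments are bounded and all prices are at most $e_{\max}$.

The proofs of (7) and (11) for a plain run use only these bounds, identity (2) and condition (4). For large $m$, we thus have $\tau\le\Gamma m$, and (7) holds with $\delta=\varepsilon$. Since $p\le e^\varepsilon\tilde p$, we also have
$$\mathbb P_\theta\le e^{\varepsilon\Gamma m-I_\theta}\Lambda,$$
where $\Lambda$ is a probability measure.

Let $\nu_1,\dots,\nu_m$ be the credited densities. Draw the output from $\nu_1\otimes\dots\otimes\nu_m$, conditioned on
$$\sum_{j=1}^m\log\frac{\nu_j(z_j)}{q^\theta(z_j)}\le V_\theta+\varepsilon m\qquad\text{for all }\theta\in\Theta_0.$$
The summands have uniformly bounded variances, so this event has probability at least $1/2$ for large $m$. For $\theta\in\Theta_0$ and large $m$, the output law is therefore at most $e^{4\varepsilon\Gamma m}(q^\theta)^{\otimes m}$. The delay is at most $m(R_\theta+\varepsilon+\sigma\varepsilon\Gamma)$.

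Fix such an $m$, and serve the $n$th virtual policy from buffers as in the proof of Theorem 2. For large $n$, at most $n+|\mathcal V|m\le2n$ readings are produced, using at most $2\Gamma n$ real observations. Multiplying the bounds for successive blocks gives
$$\mathbb P^{\rm real}_{\theta}[\hat m_n=i]\le e^{8\varepsilon\Gamma n}\,\mathbb P^{\rm virt}_{\theta}[\hat m_n=i],\qquad\theta\in\Theta_0.$$

Apply (18) to the indicator of the decision, once in each system. When $\sigma>0$, apply it also to $e^{\tau/\sigma}$, which gives $d_\theta(\tau)\le d_{\theta'}(\tau)+2(1+\sigma)\varepsilon\Gamma n$. When $\sigma=0$, the delay does not depend on the state. We conclude that, for all large $n$ and all $\theta\in\Theta\cap\mathcal K$,
$$
\mathbb P^{\rm real}_\theta[\hat m_n=i]\le e^{11\varepsilon\Gamma n}\,\mathbb P^{\rm virt}_\theta[\hat m_n=i]^{1-2\varepsilon},\qquad d_\theta(\tau)\le n(R_\theta+C\varepsilon\Gamma),
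$$
where $C$ depends only on $\sigma$.

Finally, take $\mathcal K_j\uparrow\Omega$ and $\varepsilon_j$ with $\varepsilon_j\Gamma(\mathcal K_j)\to0$. Use the $j(n)$th construction for the $n$th policy, where $j(n)\to\infty$ slowly enough that the last display applies. This proves statement 2. ∎

## Appendix C

This appendix turns likelihood inequalities into an exact output rule. Let $(P_\theta)$ and $(Q_\theta)$ be two families of $M$ probability laws with positive densities, denoted by the same letters. Say that $x$ *outranks $z$ at $\theta$* if
$$\frac{P_{\theta'}(x)}{P_\theta(x)}\le\frac1{4M}\,\frac{Q_{\theta'}(z)}{Q_\theta(z)}\qquad\text{for all }\theta'\ne\theta .$$

**Lemma 3.** Let the first space be partitioned into $E_0$ and sets $E_\theta$. Let it also contain finitely many disjoint sets $F_i$, with labels $\theta(i)$. For each $\theta$, let the second space be partitioned, up to a null set, into $G_\theta$ and sets $S_i$ with $\theta(i)=\theta$. Assume the following.

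1. Some Markov kernel $K_0$ satisfies $\int_{E_0}K_0(x,\cdot)P_\theta(dx)\le Q_\theta/2$ for all $\theta$.
2. Every $x\in E_\theta$ outranks every $z\in G_\theta$ at $\theta$, and has $P_{\theta'}(x)\le P_\theta(x)/(4M)$ for $\theta'\neq\theta$. Also $P_\theta(E_\theta\setminus\bigcup_iF_i)>0$.
3. Every $x\in F_i$ outranks every $z\in S_i$ at $\theta(i)$, and $P_{\theta(i)}(F_i)>Q_{\theta(i)}(S_i)$.

Then one Markov kernel maps $P_\theta$ to $Q_\theta$ for every $\theta$.

*Proof.* Let $\varphi_i\in[0,1]$ be the fraction of $F_i$ that is reserved for $S_i$. Put $\omega=1-\sum_i\varphi_i\mathbf 1_{F_i}$. Let $r_\theta$ be the density of
$$Q_\theta-\int_{E_0}\omega(x)K_0(x,\cdot)P_\theta(dx).$$
By hypothesis 1, we can choose versions that are affine in $\varphi$ and satisfy $Q_\theta/2\le r_\theta\le Q_\theta$.

Define the vectors $\mu^\theta=\big(\int_{E_\theta}\omega\,dP_{\theta'}\big)_{\theta'}$. By hypothesis 2, they form a strictly diagonally dominant matrix. They are therefore linearly independent.

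For each $z$ and $\theta$, put $w^\theta(z)=\mu^\theta$ if $z\in G_\theta$. If instead $z\in S_i$ with $\theta(i)=\theta$, put $w^\theta(z)=(P_{\theta'}(F_i))_{\theta'}$. Consider the linear system
$$r_{\theta'}(z)=\sum_\theta y_\theta(z)\,w^\theta_{\theta'}(z)\qquad\text{for all }\theta'. \tag{19}$$
In the variables $\xi_\theta=y_\theta w^\theta_\theta/Q_\theta$, it reads $(\mathrm{Id}+N)\xi=(r_\theta/Q_\theta)_\theta$. By the outranking hypotheses, $N$ is nonnegative with row sums at most $1/4$.

The right side has coordinates in $[1/2,1]$. So the solution is unique and $\|\xi\|_\infty\le4/3$. It follows that $\xi\ge1/2-1/3>0$, and then that $\xi\le1$. Thus
$$0\le y_\theta\le Q_\theta/w^\theta_\theta .$$

Set $\Phi_i(\varphi)=\int_{S_i}y_{\theta(i)}$. By hypothesis 3, $\Phi_i(\varphi)\in[0,1]$. The map $\Phi$ is continuous by dominated convergence. Brouwer's theorem gives $\varphi$ with $\Phi(\varphi)=\varphi$, which we now fix.

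Integrate (19) over $z$, and compare the result with
$$1=\int_{E_0}\omega\,dP_{\theta'}+\sum_\theta\mu^\theta_{\theta'}+\sum_i\varphi_iP_{\theta'}(F_i).$$
This gives $\sum_\theta\big(\int_{G_\theta}y_\theta-1\big)\mu^\theta=0$. By linear independence, $\int_{G_\theta}y_\theta=1$ for every $\theta$.

The kernel is as follows. If $x\in F_i$, then with probability $\varphi_i$ draw $z$ from the density $y_{\theta(i)}\mathbf 1_{S_i}/\varphi_i$. In all other cases, draw $z$ from $y_\theta\mathbf 1_{G_\theta}$ if $x\in E_\theta$, and from $K_0(x,\cdot)$ if $x\in E_0$. By (19), the output density under $P_{\theta'}$ is $r_{\theta'}+(Q_{\theta'}-r_{\theta'})=Q_{\theta'}$. ∎
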